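# Short Convergence Proofs for the Q Method for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the convergence theorems of Alizadeh and Xia for the Q method for SOCP. If the method runs forever, the smallest singular values of its Jacobians are square summable. If there is a strictly complementary, nondegenerate solution in which no block has a repeated nonzero eigenvalue, a sufficiently small initial gap guarantees termination at an approximate solution. For small feasibility tolerances and a large enough norm cutoff, the required gap does not depend on the tolerances.

**Key words.** Second-order cone programming, Q method, infeasible interior point method, finite convergence.

## 1 Introduction

The Q method keeps the primal and dual variables in a common frame, and applies Newton's method to the frame and the eigenvalues. It is due to Alizadeh, Haeberly and Overton [3] for SDP. Alizadeh and Xia [5] developed it for second-order cone programming (SOCP); see also the journal version [13] and the extension to symmetric cones [6]. Their convergence result has a global part [5, Theorem 4.1] and a local part [5, Theorem 5.1], the latter resting on nonsingularity of the Jacobian at the optimum [5, Theorem 3.1]. We prove all three under the same numbers, using no lemma of [5].

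The global proof in [5] follows Kojima, Megiddo and Mizuno [9] and estimates each inequality of the neighborhood separately along the Cayley curve. Here one convexity argument treats all the inequalities, both neighborhoods of [5], and all three frame updates. The local proof in [5] uses block elimination, perturbed interior points as in [8], a weighted barrier problem and the implicit function theorem. These are replaced by two short applications of the definition of nondegeneracy. Our comparison is with the report [5]; we have not examined the proofs in the journal versions.

Several ideas are borrowed. The plan of bounding the step size from below comes from [9]. Studying an interior point method in the range of its residual map, with a convex set and a central target, goes back to Wang, Monteiro and Pang [12, 11]. The frame updates are retractions in the sense of [1], which Lai and Yoshise [10] use in primal-dual methods. Examining a kernel through $\Delta x^T\Delta z=0$ is a standard device; compare [7] for SDP.

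The remaining six sections are arranged as follows. In §2 we describe the frames and their updates, and in §3 the Newton system. The global theorem is proved in §4 and the local theorem in §5. The modified Q method is treated in §6, and §7 concludes.

### Notations

Subscripts index blocks, superscripts index iterations, and semicolons stack column vectors. Norms are Euclidean unless marked. We write $\Lambda=\operatorname{Diag}\lambda$ and $\Omega=\operatorname{Diag}\omega$.

A vector $x$ has blocks $x_i=((x_i)_0;\bar x_i)\in\mathbb R^{n_i}$, $i=1,\dots,n$. We take $n_i\ge2$, as the Newton system (15) of [5] requires. Let $\mathcal Q$ be the self-dual cone defined by $(x_i)_0\ge\|\bar x_i\|$ for all $i$. The problem is
$$
\min\{c^Tx: Ax=b,\ x\in\mathcal Q\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\in\mathcal Q\},\tag{1}
$$
where $A$ has full row rank $m$. A *solution* is a feasible triple $(x,y,z)$ with $x^Tz=0$.

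## 2 Basic Properties

This section introduces the variables and proves the one Taylor estimate that we need.

A *point* is $w=(\lambda,\omega,y,q)$, where $\lambda,\omega\in\mathbb R^{2n}$, $y\in\mathbb R^m$, and each $q_i\in\mathbb R^{n_i-1}$ is a unit vector. Put $f_{i1}=\frac12(1;q_i)$ and $f_{i2}=\frac12(1;-q_i)$. The point *represents* the triple $(x,y,z)$ with
$$
x_i=\lambda_{i1}f_{i1}+\lambda_{i2}f_{i2},\qquad z_i=\omega_{i1}f_{i1}+\omega_{i2}f_{i2}.
$$
The numbers $\lambda_{i1},\lambda_{i2}$ are the eigenvalues $(x_i)_0\pm\|\bar x_i\|$, in either order. Thus $x\in\mathcal Q$ iff $\lambda\ge0$, and then $\|\lambda\|_1=2\sum_i(x_i)_0$. The same holds for $z$ and $\omega$. Define the gap and the residual map by
$$
g(w)=\lambda^T\omega=2x^Tz,\qquad F(w)=(r_p;r_d;v)=(Ax-b;\ A^Ty+z-c;\ \Lambda\omega).
$$

A *tangent vector* at $w$ is $\Delta=(\Delta\lambda,\Delta\omega,\Delta y,h)$ with $q_i^Th_i=0$ for all $i$. Let $J(w)$ be the restriction of $F'(w)$ to tangent vectors. Its domain and target have the same dimension. Its smallest singular value is denoted by $\tau(w)$.

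In [5] the frame is an orthogonal matrix $Q_i=\operatorname{Diag}(1,[\,q_i\ U_i\,])$, moved by a skew-symmetric matrix $S_i$ whose second column is $(0;0;-s_i)$ and whose other entries vanish outside the second row. The substitution $h_i=-U_is_i$ is an isometry onto $q_i^\perp$, and $Q_iS_iQ_i^T$ maps $(0;q_i)$ to $(0;h_i)$ and $(0;h_i)$ to $-\|h_i\|^2(0;q_i)$.

For $h_i\ne0$, identify the plane of $q_i,h_i$ with $\mathbb C$ so that $q_i=1$ and $h_i=\mathrm it$, where $t=\|h_i\|$. The Cayley, exponential and normalization updates of [5] then send $q_i$ to
$$
\frac{1+\mathrm it/2}{1-\mathrm it/2},\qquad e^{\mathrm it},\qquad \frac{1+\mathrm it}{\sqrt{1+t^2}},\tag{2}
$$
respectively. Each differs from $q_i+h_i=1+\mathrm it$ by at most $t^2/2$. If $h_i=0$, then $q_i$ is unchanged.

Fix one of these updates. Let $w(\alpha)$ be obtained by adding $\alpha(\Delta\lambda,\Delta\omega,\Delta y)$ to $(\lambda,\omega,y)$ and updating each $q_i$ along $\alpha h_i$.

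**Proposition 2.1** *For each $\Upsilon>0$ there is $M>0$ such that, if $\|(\lambda,\omega)\|_1\le\Upsilon$ and $0\le\alpha\|\Delta\|\le1$, then $\|J(w)\|\le M$ and*
$$
\|F(w(\alpha))-F(w)-\alpha J(w)\Delta\|\le M\alpha^2\|\Delta\|^2 .
$$

**Proof:** The map $F$ is a polynomial of degree two in which $y$ occurs only through $A^Ty$. Hence $F'(w)$ is bounded on the points considered, and $F(w+d)=F(w)+F'(w)d+O(\|d\|^2)$ uniformly. By (2), $w(\alpha)-w=\alpha\Delta+e$ with $\|e\|\le\frac12\alpha^2\|\Delta\|^2$. Substitute $d=\alpha\Delta+e$, whose norm is at most $\frac32\alpha\|\Delta\|$. ■

## 3 The Newton System

We now write down the search direction and show that the Jacobian is nonsingular at the optimum.

For a tangent vector $\Delta$,
$$
J(w)\Delta=(A\Delta x;\ A^T\Delta y+\Delta z;\ \Lambda\Delta\omega+\Omega\Delta\lambda),
$$
where
$$
\begin{aligned}
\Delta x_i&=\Delta\lambda_{i1}f_{i1}+\Delta\lambda_{i2}f_{i2}+\tfrac12(\lambda_{i1}-\lambda_{i2})(0;h_i),\\
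\Delta z_i&=\Delta\omega_{i1}f_{i1}+\Delta\omega_{i2}f_{i2}+\tfrac12(\omega_{i1}-\omega_{i2})(0;h_i).
\end{aligned}\tag{3}
$$
The vectors $f_{i1}$, $f_{i2}$, $(0;h_i)$ are mutually orthogonal. The Newton system is
$$
J(w)\Delta=(0;0;\mu\mathbf 1)-F(w).\tag{4}
$$
Substituting $h_i=-U_is_i$ and multiplying the dual equations by $Q^T$ gives system (15) of [5]. These changes are orthogonal, so the two Jacobians have the same singular values.

### Properties of the Solution

Let $u^*=(x^*,y^*,z^*)$ be a strictly complementary solution, that is, $x^*+z^*\in\operatorname{Int}\mathcal Q$. Each block is of one of three types, and we define subspaces $X=\prod X_i$ and $Z=\prod Z_i$ accordingly.

| Type | $x_i^*$ | $z_i^*$ | $X_i$ | $Z_i$ |
|---|---|---|---|---|
| I | interior | $0$ | $\mathbb R^{n_i}$ | $\{0\}$ |
| O | $0$ | interior | $\{0\}$ | $\mathbb R^{n_i}$ |
| B | nonzero, boundary | nonzero, boundary | $\mathbb Rx_i^*$ | $\mathbb Rz_i^*$ |

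In a second-order cone only $0$ is orthogonal to an interior vector, and the vectors orthogonal to a nonzero boundary vector form one ray, by the Cauchy–Schwarz inequality. Therefore
$$
\mathcal Q\cap(z^*)^\perp\subseteq X,\qquad \mathcal Q\cap(x^*)^\perp\subseteq Z.\tag{5}
$$

Primal and dual nondegeneracy [4, 2] mean here that $\operatorname{range}A^T\cap Z=\{0\}$ and $\ker A\cap X=\{0\}$. These are the rank conditions on the matrices (18) and (21) of [5]. Together they say
$$
x'\in X,\quad z'\in Z,\quad Ax'=0,\quad A^Ty'+z'=0\quad\Longrightarrow\quad(x',y',z')=0.\tag{6}
$$

Call $u^*$ *regular* if it is strictly complementary, satisfies (6), and has $(\bar x_i^*,\bar z_i^*)\ne0$ whenever $n_i\ge3$. The last requirement follows from condition (17) of [5], which gives each nonzero block two distinct eigenvalues. So the hypotheses of [5, Theorem 3.1] imply regularity.

**Theorem 3.1** *If $w$ represents a regular solution, then $J(w)$ is nonsingular.*

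**Proof:** We have $\lambda,\omega\ge0$, $\lambda^T\omega=0$ and $\lambda+\omega>0$. Let $J(w)\Delta=0$. The last block of equations gives $\Delta\lambda_{ij}=0$ wherever $\lambda_{ij}=0$, and $\Delta\omega_{ij}=0$ wherever $\omega_{ij}=0$. In particular $\Delta\lambda^T\Delta\omega=0$. The first two blocks and (3) now give
$$
0=-(A\Delta x)^T\Delta y=\Delta x^T\Delta z=-\tfrac14\sum_i(\lambda_{i1}\omega_{i2}+\lambda_{i2}\omega_{i1})\|h_i\|^2 .
$$
All coefficients in the sum are nonnegative, and those of type B are positive. So on a block of type B we have $h_i=0$, and (3) makes $\Delta x_i$ a multiple of $x_i^*$. On a block of type O we have $\lambda_i=\Delta\lambda_i=0$, so $\Delta x_i=0$. Thus $\Delta x\in X$, and symmetrically $\Delta z\in Z$.

By (6), $\Delta x$, $\Delta y$ and $\Delta z$ vanish. Then (3) gives $\Delta\lambda=\Delta\omega=0$ and $\|\bar x_i^*\|h_i=\|\bar z_i^*\|h_i=0$. Hence $h_i=0$ if $n_i\ge3$. If $n_i=2$, tangency already forces $h_i=0$. ■

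## 4 The Algorithm

The two algorithms of [5] are stated together in §§4.1 and analyzed in §§4.2.

### 4.1 Algorithm Description

Fix positive numbers $\epsilon_p,\epsilon_d,\epsilon_c,\gamma_p,\gamma_d,\Upsilon$, caps $\kappa_p,\kappa_d\in(0,\infty]$, and
$$
0<\gamma_c<1,\qquad 0<\sigma_1<\sigma_2<1,\qquad 0<\theta<1-\sigma_2 .
$$
The residuals allowed at gap $g$ are
$$
\varphi_p(g)=\max\{\epsilon_p,\min\{\kappa_p,g/\gamma_p\}\},\qquad
\varphi_d(g)=\max\{\epsilon_d,\min\{\kappa_d,g/\gamma_d\}\}.
$$
Let $\mathcal C$ be the set of $(r_p;r_d;v)$ satisfying
$$
v>0,\qquad v\ge\gamma_c\frac{\mathbf 1^Tv}{2n}\mathbf 1,\qquad \|r_p\|\le\varphi_p(\mathbf 1^Tv),\qquad\|r_d\|\le\varphi_d(\mathbf 1^Tv).
$$
The neighborhood is $\mathcal N=\{w:\lambda>0,\ \omega>0,\ F(w)\in\mathcal C\}$. An *$\epsilon$-solution* is a point of $\mathcal N$ with $\|r_p\|\le\epsilon_p$, $\|r_d\|\le\epsilon_d$ and $g\le\epsilon_c$.

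**Algorithm.** Start from $w^0\in\mathcal N$, and write $g_k=g(w^k)$.

**Do until** (i) $w^k$ is an $\epsilon$-solution, or (ii) $\|(\lambda^k,\omega^k)\|_1>\Upsilon$.

1. Solve (4) at $w^k$ with $\mu=\sigma_1g_k/2n$.
2. Let $\hat\alpha^k$ be the supremum of the $\tilde\alpha\in[0,1]$ such that, for all $\alpha\in[0,\tilde\alpha]$,
$$w^k(\alpha)\in\mathcal N,\qquad g(w^k(\alpha))\le[1-\alpha(1-\sigma_2)]g_k .$$
3. Choose any $w^{k+1}\in\mathcal N$ with $g_{k+1}\le(1-\theta\hat\alpha^k)g_k$.

**End**

Step 3 is possible whenever $\hat\alpha^k>0$: take $w^k(\alpha)$ with $\theta\hat\alpha^k/(1-\sigma_2)\le\alpha<\hat\alpha^k$.

Algorithm 1 of [5] has $\kappa_p=\kappa_d=\infty$. Algorithm 2 has $\kappa_p=\rho\nu_p/(2\sqrt2)$ and $\kappa_d=\nu_d/(2\sqrt2)$, and lowers $\epsilon_p,\epsilon_d$ to these caps if necessary. Here $\rho$ is a positive lower bound on the singular values of $A$, and $\nu_p,\nu_d$ are positive lower bounds on the eigenvalues of an interior feasible pair.

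Both algorithms have $\theta=1-\sigma_3$ with $\sigma_2<\sigma_3<1$. Step 3 includes their separate primal, dual and frame step sizes. With $\theta=(1-\sigma_3)/2$ it also includes the shortened steps used in [5] to keep the eigenvalues ordered.

Put $\epsilon^*=\min\{\epsilon_c,\gamma_p\epsilon_p,\gamma_d\epsilon_d\}$. The definitions give
$$
w\in\mathcal N,\quad g(w)\le\epsilon^*\quad\Longrightarrow\quad w\text{ is an }\epsilon\text{-solution}.\tag{7}
$$

**Remark 4.1** Test (i) is printed in [5] with strict inequalities. The proof there infers $g_k\ge\epsilon^*$ from non-termination, which presupposes weak inequalities for the residuals. We therefore use weak inequalities throughout.

### 4.2 Convergence Analysis

The point of the next lemma is that a short Newton step moves $F(w)$ toward a point well inside $\mathcal C$.

**Lemma 4.1** *There is $\eta>0$, depending only on the data, the parameters and $g_0$, such that $\hat\alpha^k\ge\eta\,\tau(w^k)^2$ at every iteration performed.*

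**Proof:** Write $w=w^k$, $g=g_k$ and $\tau=\tau(w)$, and assume $\tau>0$. Since neither test has stopped the algorithm, $g\in[\epsilon^*,g_0]$ by (7), and $\|(\lambda,\omega)\|_1\le\Upsilon$.

Choosing one of the two entries in each of the maxima $\varphi_p,\varphi_d$ writes $\mathcal C$ as a union of four convex sets. The target
$$p(g)=\Big(0;0;\frac{\sigma_1g}{2n}\mathbf 1\Big)$$
strictly satisfies the inequalities of all four, and also the inequality $\mathbf 1^Tv\le\sigma_2g$. By compactness of $[\epsilon^*,g_0]$, there is one radius $\varrho>0$ such that all these inequalities hold on the closed ball of radius $\varrho$ about $p(g)$, for every $g$ in that interval.

The part of $\mathcal C$ with $\mathbf 1^Tv\le g_0$ is bounded. So there is a constant $L\ge M$ with $\|p(g)-F(w)\|\le L$. Then $\|\Delta\|\le L/\tau$ and $\tau\le L$. Set $\eta=\min\{1,\varrho/M\}/L^2$. For $0<\alpha\le\eta\tau^2$ we have
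$$
\alpha\le1,\qquad \alpha\|\Delta\|\le1,\qquad M\alpha\|\Delta\|^2\le\varrho .
$$
Proposition 2.1 and (4) therefore give
$$
F(w(\alpha))=(1-\alpha)F(w)+\alpha p',\qquad \|p'-p(g)\|\le\varrho .\tag{8}
$$

Now $F(w)$ lies in one of the four convex sets and $p'$ lies in all of them, so $F(w(\alpha))\in\mathcal C$. Summing the last block of (8) gives $g(w(\alpha))\le(1-\alpha)g+\alpha\sigma_2g$. Finally, the products $\lambda_{ij}(\alpha)\omega_{ij}(\alpha)$ are positive on the whole interval, so by continuity both factors stay positive. Hence $\hat\alpha^k\ge\eta\tau^2$. ■

**Theorem 4.1** *If the algorithm performs infinitely many iterations, then $\sum_k\tau(w^k)^2<\infty$. In particular, the smallest singular value of the Jacobian tends to zero.*

**Proof:** By step 3, (7) and Lemma 4.1,
$$
g_k-g_{k+1}\ge\theta\hat\alpha^kg_k\ge\theta\eta\epsilon^*\,\tau(w^k)^2 .
$$
The left sides sum to at most $g_0$. ■

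## 5 Finite Convergence

Throughout this section $u^*$ is a regular solution, and $\Upsilon^*=2\sum_i\big((x_i^*)_0+(z_i^*)_0\big)$ is the sum of its eigenvalues. We exclude large iterates in §§5.1 and nearly singular Jacobians in §§5.2.

### 5.1 Boundedness of Iterates

**Lemma 5.1** *Let $u^k=(x^k,y^k,z^k)$ satisfy $x^k,z^k\in\mathcal Q$. If the residuals $r_p^k,r_d^k$ and the products $(x^k)^Tz^k$ tend to zero, then $u^k\to u^*$. In particular, $u^*$ is the only solution.*

**Proof:** Put $d^k=u^k-u^*=(d_x^k,d_y^k,d_z^k)$ and $\ell_k=\|d^k\|$, and suppose $\ell_k\not\to0$. Along a subsequence, $1/\ell_k$ has a finite limit $\beta$, and $d^k/\ell_k$ tends to a unit vector $(x',y',z')$. Since $Ad_x^k=r_p^k$ and $A^Td_y^k+d_z^k=r_d^k$, we get $Ax'=0$ and $A^Ty'+z'=0$. Moreover,
$$
(x^k)^Tz^*+(x^*)^Tz^k=(x^k)^Tz^k-(d_x^k)^Td_z^k
=(x^k)^Tz^k-(d_x^k)^Tr_d^k+(d_y^k)^Tr_p^k=o(\ell_k).
$$
Both terms on the left are nonnegative. Hence $\lim x^k/\ell_k=x'+\beta x^*$ lies in $\mathcal Q$ and is orthogonal to $z^*$. By (5) it lies in $X$, and so $x'\in X$. Symmetrically $z'\in Z$. This contradicts (6). ■

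### 5.2 Nonsingularity of Iterates

**Lemma 5.2** *Let $\Upsilon>\Upsilon^*$. There is $\delta>0$, depending only on $A,b,c,\Upsilon$, such that every point with $\lambda,\omega\ge0$ and $\max\{g,\|r_p\|,\|r_d\|\}\le\delta$ satisfies $\|(\lambda,\omega)\|_1\le\Upsilon$ and $\tau(w)\ge\delta$.*

**Proof:** Otherwise choose a counterexample $w^k$ for each $\delta=1/k$. By Lemma 5.1 the represented triples tend to $u^*$. So $(w^k)$ is bounded and $\|(\lambda^k,\omega^k)\|_1\to\Upsilon^*<\Upsilon$. For large $k$ we must then have $\tau(w^k)<1/k$. Choose unit tangent vectors $\Delta^k$ with $F'(w^k)\Delta^k\to0$. A limit point $(w,\Delta)$ of $(w^k,\Delta^k)$ gives a point representing $u^*$ and a unit vector in $\ker J(w)$, contrary to Theorem 3.1. ■

Lemma 5.2 and Theorem 4.1 now yield the local theorem.

**Theorem 5.1** *Suppose (1) has a regular solution. There is $\zeta>0$ such that, from any $w^0\in\mathcal N$ with $g_0\le\zeta$, the algorithm is well defined and stops at an $\epsilon$-solution after finitely many iterations.*

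*More precisely, let $\Upsilon>\Upsilon^*$ and let $\delta$ be as in Lemma 5.2. For all $\epsilon_p,\epsilon_d\in(0,\delta]$ and all $\epsilon_c>0$, one may take the same value*
$$\zeta=\delta\min\{1,\gamma_p,\gamma_d\}.$$

**Proof:** Consider the second assertion. Every iterate lies in $\mathcal N$ and has $g_k\le\zeta$, so $\max\{g_k,\|r_p^k\|,\|r_d^k\|\}\le\delta$. By Lemma 5.2, test (ii) never applies and $\tau(w^k)\ge\delta$. Thus step 1 has a unique solution, and step 3 is possible by Lemma 4.1. Theorem 4.1 excludes an infinite run, so the algorithm stops by test (i).

For all other parameter values, $\zeta=\epsilon^*$ gives the first assertion by (7). ■

The first assertion is [5, Theorem 5.1], without its assumption of an interior feasible point. As the last line of the proof shows, that assertion is immediate if $\zeta$ may shrink with the tolerances. The substance lies in the second assertion.

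When $\Upsilon>\Upsilon^*$, Algorithm 2 of [5] can always be brought into this case. The lower bounds $\nu_p,\nu_d$ may be decreased until $\kappa_p,\kappa_d\le\delta$. That algorithm then has $\varphi_p,\varphi_d\le\delta$, and the same proof gives $\zeta=\delta$ for all requested tolerances.

**Remark 5.1** Some bound on the feasibility tolerances is necessary if $\zeta$ is to be independent of $\epsilon_c$. Take one block, $A=I_3$, $b=(1;\frac14;0)$ and $c=0$. The solution $(b,0,0)$ is regular. Take $\epsilon_p=0.26$, which is below the cap $3/(8\sqrt2)$ obtained from $\rho=1$ and $\nu_p=\frac34$.

For $\xi>0$, the point
$$\lambda=(1;1),\qquad \omega=(\xi;\xi),\qquad y=(-\xi;0;0),\qquad q=(0;1)$$
lies in $\mathcal N$ and has gap $2\xi$. System (4) demands $\Delta x=(0;\frac14;0)$, whereas (3) makes the middle entry of $\Delta x$ zero. If $\epsilon_c<2\xi$, the point is not an $\epsilon$-solution and no step can be taken. Nearby points of $\mathcal N$ with strictly ordered eigenvalues have arbitrarily small $\tau$. So the uniform bound in [5, Lemma 5.4] also needs such a restriction.

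## 6 Modified Q Method

The variant in [5, §7] needs no separate analysis. It lets $h_i$ range over $\mathbb R^{n_i-1}$, appends the equations $q_i^Th_i=0$, and uses the third update in (2). Its search direction is therefore the solution of (4). Its Jacobian is the square map
$$
\hat J\Delta=\big(F'(w)\Delta;\ q_1^Th_1;\dots;q_n^Th_n\big).
$$
This map has the same kernel as $J(w)$. Its smallest singular value is at most $\tau(w)$, since $\|\hat J\Delta\|=\|J(w)\Delta\|$ for tangent $\Delta$. Hence Theorems 3.1, 4.1 and 5.1 hold for the modified method, with $\hat J$ as the Jacobian. The first of these gives [5, Theorem 7.1].

## 7 Conclusion

The global theorem for the Q method follows from the convex combination (8), which also gives square summability of the smallest singular values along an infinite run. The local theorem needs in addition only regularity of the solution, used in Theorem 3.1 and Lemma 5.1. No ordering of the eigenvalues along the iterates is required, and the frame update enters only through the second-order bound following (2).
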